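# How Large Should the Dual Be? Sharp Thresholds for Learning with Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic dominance constraint can be learned from samples by bounding its dual utility functions. The solver light-SD uses a finite bound $\lambda$, and the classical linear program corresponds to $\lambda=\infty$. We determine how the solution depends on $\lambda$ for portfolio optimization under second-order dominance, given $N$ samples of returns with tail index $\alpha>2$. For Student-$t$ returns with a binding constraint, the solution is consistent if and only if $1\ll\lambda\ll N^{1-1/\alpha}$. The choice $\lambda=N^{(\alpha-1)/(\alpha+2)}$ gives error $N^{-1/(\alpha+2)}$, which is minimax optimal over a nonparametric class of power-tailed laws. The classical linear program is inconsistent: its expected return has a random limit, which lies below the optimum almost surely. Among unbounded elliptical laws with a binding constraint, it is consistent exactly when the tail is rapidly varying. A change to its right-hand side restores the optimal rate up to logarithms, without tuning.

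## 1 Introduction

A risk-averse decision maker often has a reference policy in hand, and wants to improve on it without committing to one utility function. Stochastic dominance constraints express this wish (Dentcheva and Ruszczyński, 2003), and portfolio selection is their standard application (Dentcheva and Ruszczyński, 2006). The law of the returns is unknown, so the constraint is imposed on a sample. For second-order dominance this gives a linear program, which we call SDLP.

Dai et al. (2022) proposed a cheaper method, light-SD, which fits a dual utility function to each batch and then takes a gradient step. Its dual functions are bounded by a weight $\lambda$. In an appendix, the authors remark that the bound causes approximation error and that removing it makes the problem unlearnable. They do not prove the second statement, and they leave $\lambda$ to be tuned. But the method with no bound is SDLP, so their remark casts doubt on a method used for two decades. This suggests the question:

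> *How fast may the **dual bound** grow with the sample size, and what is learned when it is **removed**?*

The existing guarantees do not answer it. The limit theory of Dentcheva and Römisch (2013) and the bound of Dai et al. restrict the dominance thresholds to a fixed compact interval. Hu et al. (2012) work with a tolerance in the constraints. In contrast, SDLP and the implementation of light-SD take their thresholds from the sample, including its most extreme points.

We answer the question for the unrestricted constraint. For tail index $\alpha$, a bound $\lambda$ enforces dominance up to losses of order $r=\lambda^{1/(\alpha-1)}$. About $Nr^{-\alpha}$ observations exceed that level, and they are the effective sample. From this we obtain:

- matching upper and lower bounds in three regimes of $\lambda$, for both one fixed sample and fresh mini-batches;
- the limit law of SDLP, and a necessary and sufficient condition for its consistency in unbounded elliptical markets;
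- the minimax rate of the problem, and a linear program that nearly attains it without knowing the tail.

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses related work and Section 5 works out examples. The theorems are proved in the appendix.

## 2 Preliminaries

### 2.1 Portfolio Optimization with a Dominance Constraint

Let $\xi\in\mathbb R^d$, $d\ge2$, be the asset returns, and let $P$ be the law of the losses $X=-\xi$. Portfolios lie in the simplex $\Omega$, and $z_0\in\Omega$ is the reference. We write $|x|$ for the sup norm of a loss vector and $\|z\|$ for the $\ell_1$ norm of a portfolio. Put
$$
f(z)=\mathbb E[\xi\cdot z],\qquad h_{z,t}(x)=(x\cdot z-t)_+-(x\cdot z_0-t)_+,\qquad G(z,t)=\mathbb E\,h_{z,t}(X).
$$
Second-order dominance $\xi\cdot z\succeq_2\xi\cdot z_0$ means $G(z,t)\le0$ for all $t\in\mathbb R$. The problem is
$$
v^*=\max_{z\in\mathcal Z}f(z),\qquad \mathcal Z=\{z\in\Omega: G(z,t)\le0\ \ \forall t\in\mathbb R\}. \tag{1}
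$$
We measure error by $\operatorname{err}(z)=(v^*-f(z))_++\operatorname{dist}(z,\mathcal Z)$. An estimator is *consistent* if its error tends to zero in probability.

Fix $\alpha>2$ and $\beta>0$, and let $w(t)=(1\vee t)^{1-\alpha}$.

**Assumption 1 (power tail).** There is a measure $\nu$ on $\mathbb R^d\setminus\{0\}$, with $\nu(tA)=t^{-\alpha}\nu(A)$ for $t>0$ and $\nu(|x|>1)\le B$, such that
$$
|P(A)-\nu(A)|\le Bt^{-\alpha-\beta}\quad\text{for all } t\ge1\text{ and Borel }A\subset\{|x|>t\}.
$$

**Assumption 2 (strict feasibility).** Some $\bar z\in\Omega$ satisfies $G(\bar z,t)\le-\rho\,w(t)$ for all $t$, where $\rho>0$.

The weight $w$ is needed because $G(z,t)\to0$ as $t\to\infty$. Let $\mathcal P(B,\rho)$ be the class of laws satisfying both assumptions.

The constraint at $t=\infty$ is $a(z)\le0$, where $a(z)=\int h_{z,1}\,d\nu$. The lower bounds use the following notions.

- $P$ is **regular** if Assumption 1 holds and both $P$ and $\nu$ have full support.
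- A regular $P$ is **tail-binding** if $f(z_0)<v^*<\max_\Omega f$ and $v^*=\max\{f(z):a(z)\le0\}$. Then Assumption 2 holds for some $\rho$, and the optimum $z^*$ is unique (Lemma 1).
- A tail-binding $P$ has a **margin** if $G(z^*,t)\le-c_0(1\vee t)^{-\beta}w(t)$ for some $c_0>0$ and all $t$.

Student-$t$ returns have all three properties, with $\beta=1$, under the mean–variance condition (M) of Section 3.3.

### 2.2 Primal-Dual Formulation

Let $P_N$ be the empirical law of i.i.d. losses $X_1,\dots,X_N$, and let $\hat f,\hat G$ be the empirical versions of $f,G$. The dual functions with bound $\lambda$ are the utilities $u(y)=-\int(\eta-y)_+\,d\mu(\eta)$ with $\mu\ge0$ and $\mu(\mathbb R)\le\lambda$. Minimizing the sampled Lagrangian $\hat f(z)+P_N[u(\xi\cdot z)-u(\xi\cdot z_0)]$ over them gives
$$
\hat\Phi(z)=\hat f(z)-\lambda\hat V(z),\qquad \hat V(z)=\sup_{t\in\mathbb R}\hat G(z,t)\ge0 .
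$$
We write $\Phi$ and $V$ for the population versions. We study three solutions, with arbitrary measurable tie-breaking.

- **Full batch:** $\hat z_\lambda$ maximizes $\hat\Phi$ over $\Omega$.
- **Mini-batch:** $\tilde z_\lambda$ maximizes $\mathbb E\hat\Phi$ over $\Omega$. Algorithm 1 of Dai et al., with fresh batches of size $N$ and projection onto $\Omega$, is stochastic supergradient ascent on this concave function. Thus $\tilde z_\lambda$ is the target of light-SD.
- **SDLP:** $\hat z_\infty$ maximizes $\hat f$ subject to $\hat V(z)=0$. Exact reformulations, such as those of Luedtke (2008), have the same solutions.

## 3 Choosing the Dual Bound

For $\lambda\ge1$ define
$$
r=\lambda^{1/(\alpha-1)},\qquad s=\sqrt{r^\alpha/N}=\lambda^{\alpha/(2\alpha-2)}/\sqrt N .
$$

### 3.1 Error Bound

**Theorem 1.** *Let $P\in\mathcal P(B,\rho)$ and $1\le\lambda<\infty$. For $z\in\{\hat z_\lambda,\tilde z_\lambda\}$,*
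$$
\mathbb E\operatorname{err}(z)\le C\big(r^{-\beta}+s\sqrt{\log 2d}\,\big),
$$
*where $C$ depends only on $\alpha,\beta,B,\rho$.*

If $\lambda$ is restored in Theorem 3 of Dai et al., their statistical term is linear in $\lambda$ and also grows with the threshold interval. Here there is no interval, the exponent of $\lambda$ is below one, and the error refers to problem (1) rather than to its penalized surrogate. The choice $\lambda=\sqrt N$ is consistent for every $\alpha>2$.

### 3.2 Three Regimes

Both terms of Theorem 1 are attained, and they move the return in opposite directions. Write $A_N\asymp_P c_N$ if for each $\varepsilon>0$ there is $K$ with $\liminf_N\Pr(c_N/K\le A_N\le Kc_N)\ge1-\varepsilon$.

**Theorem 2.** *Let $P$ be tail-binding, let $\lambda=\lambda_N\ge1$, and let $z_N$ be $\hat z_\lambda$ or $\tilde z_\lambda$.*

1. *If $sr^\beta\to0$ and $P$ has a margin, then $f(z_N)-v^*\asymp_P r^{-\beta}$.*
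2. *If $sr^\beta\to\infty$ and $s\to0$, then $v^*-f(z_N)\asymp_P s$.*
3. *If $\liminf s>0$, then $v^*-f(z_N)\asymp_P1$. This includes $z_N=\hat z_\infty$.*

*Consequently, if $P$ has a margin, $z_N$ is consistent if and only if $\lambda\to\infty$ and $\lambda=o(N^{1-1/\alpha})$.*

*Table 1: Student-$t$ returns with $\alpha$ degrees of freedom, under condition (M).*

| Dual bound | Order of $f(z_N)-v^*$ | Solution |
|---|---|---|
| $\lambda\ll N^{\frac{\alpha-1}{\alpha+2}}$ | $+\lambda^{-1/(\alpha-1)}$ | infeasible |
| $\lambda\asymp N^{\frac{\alpha-1}{\alpha+2}}$ | $O_P(N^{-1/(\alpha+2)})$ | attains the optimal rate |
| $N^{\frac{\alpha-1}{\alpha+2}}\ll\lambda\ll N^{\frac{\alpha-1}{\alpha}}$ | $-\lambda^{\alpha/(2\alpha-2)}/\sqrt N$ | feasible and conservative |
| $\lambda\gtrsim N^{\frac{\alpha-1}{\alpha}}$, including SDLP | $-1$ | inconsistent |

### 3.3 Removing the Bound

Let $\Pi$ be a Poisson process with intensity $\nu$. For $\tau>0$ the sum $G_\Pi(z,\tau)=\sum_{x\in\Pi}h_{z,\tau}(x)$ has finitely many nonzero terms. Define
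$$
v_\Pi=\max\{f(z): z\in\mathcal Z,\ G_\Pi(z,\tau)\le0\ \ \forall\tau>0\}. \tag{2}
$$

**Theorem 3.** *Let $P$ be regular.*

1. *$f(\hat z_\infty)$ converges in law to $v_\Pi$. If $P$ is tail-binding, then $v_\Pi<v^*$ almost surely.*
2. *There are $c,K>0$ such that, for all large $N$ and all $\lambda\ge KN^{1-1/\alpha}$, we have $\tilde z_\lambda=z_0$ and $\Pr(\hat z_\lambda=z_0)\ge c$. The second conclusion includes $\lambda=\infty$.*

In the limit, SDLP enforces the true constraint together with a spurious one generated by the extreme observations. More data replaces those observations but does not weaken their effect. With a bound that is too large, light-SD targets the reference portfolio exactly.

The failure is not confined to power tails. Call $\xi=m+R\,\Sigma^{1/2}U$ *elliptical* if $\Sigma$ is positive definite, $U$ is uniform on the Euclidean unit sphere, and $R>0$ is independent of $U$, unbounded and integrable. Put $\sigma(z)=(z^\top\Sigma z)^{1/2}$ and $\sigma_0=\sigma(z_0)$. We use the condition

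**(M)** Some $\bar z\in\Omega$ has $f(\bar z)>f(z_0)$ and $\sigma(\bar z)<\sigma_0$, and every maximizer of $f$ on $\Omega$ has $\sigma>\sigma_0$.

**Theorem 4.** *For elliptical returns satisfying (M), SDLP is consistent if and only if*
$$
\Pr(R>\gamma t)/\Pr(R>t)\to0\quad\text{as }t\to\infty,\ \text{for every }\gamma>1. \tag{3}
$$

Assumptions 1 and 2 are not required here. Gaussian returns satisfy (3), and no Student-$t$ law does.

### 3.4 Optimality and Adaptation

With $\lambda=N^{(\alpha-1)/(\alpha+2\beta)}$ and $d$ fixed, Theorem 1 gives error $O(N^{-\beta/(\alpha+2\beta)})$. No estimator does better, even near a given law.

**Theorem 5.** *Let $P\in\mathcal P(B,\rho)$ be tail-binding. There is $c>0$ such that, for all large $N$, some $P'\in\mathcal P(2B,\rho/2)$ satisfies*
$$
\mathbb E_P\operatorname{err}_P(z)+\mathbb E_{P'}\operatorname{err}_{P'}(z)\ge cN^{-\beta/(\alpha+2\beta)}
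$$
*for every estimator $z$ based on $N$ samples.*

Hence the full-batch solution with a bounded dual is minimax rate optimal over $\mathcal P(2B,\rho/2)$.

The best $\lambda$ depends on $\alpha$ and $\beta$. To avoid knowing them, let $\hat z_{\rm ad}$ maximize $\hat f$ subject to
$$
\hat G(z,t)\le\Delta(t):=\frac{\log N}{\sqrt N}\Big(P_N\big[|X|^2\mathbf 1\{|X|>t\}\big]\Big)^{1/2}\qquad\forall t. \tag{4}
$$
It suffices to impose (4) at the $2N$ points $X_i\cdot z_0$ and $|X_i|$. Indeed, $\Delta$ is a nonincreasing, right-continuous step function with jumps at these points. The function $\hat G(z,\cdot)$ is convex between them, nondecreasing to their left and zero to their right. So (4) gives a linear program of the same form as SDLP.

**Theorem 6.** *For all $\alpha>2$, $\beta>0$ and $P\in\mathcal P(B,\rho)$ with $\nu\ne0$,*
$$
\operatorname{err}(\hat z_{\rm ad})=O_P\big((\log^2N/N)^{\beta/(\alpha+2\beta)}\big).
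$$

## 4 Related Work

**Sampled dominance constraints.** Dentcheva and Römisch (2013) prove stability and a root-$N$ limit theorem under uniform dominance on a compact interval. Theorem 5 shows that root-$N$ accuracy cannot hold uniformly for the unrestricted constraint. Kaňková and Houda (2015) study empirical stochastic programs with heavy tails through Wasserstein stability. Post et al. (2018) prove consistency of an empirical likelihood method, and Arvanitis (2025) bounds the probability of false dominance. Cen et al. (2024) extend the dual approach of light-SD to finding non-dominated solutions, again on a fixed interval. To our knowledge, the thresholds in $\lambda$, the limit law of SDLP and the minimax rate for (1) are new.

**Tails in dominance comparisons.** It has long been known that empirical dominance between two given distributions is sensitive to their tails (Kroll and Levy, 1980). This difficulty motivates the restricted tests of Davidson and Duclos (2013). Our results quantify its effect on an optimized decision.

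**Extreme values.** The closest analogue of Theorem 3(1) is due to Blanchet et al. (2024). They show that the rescaled scenario approximation of a heavy-tailed chance-constrained program converges to a program with Poisson constraints. Their target changes as the risk level vanishes. Problem (1) is fixed, and the extremes persist in its solution without rescaling because the reference has extremes of the same size.

Several tools come from extreme value theory. Assumption 1 is a multivariate form of the $\delta$-neighborhoods of Falk et al. (2011). Condition (3) is Gnedenko's (1943) condition for relative stability of maxima. The exponent in Theorem 5, and the idea of perturbing only the far tail, come from the tail estimation bounds of Hall and Welsh (1984).

## 5 Examples

### 5.1 Elliptical Returns

Let $\zeta=RU_1$. The loss $X\cdot z$ has the law of $\sigma(z)\zeta-f(z)$. The quantity $\mathbb E(\sigma\zeta-y-t)_+$ is nondecreasing in $\sigma$ and strictly decreasing in $y$. This gives the inclusion $\supset$ in
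$$
\mathcal Z=\{z: f(z)\ge f(z_0),\ \sigma(z)\le\sigma_0\}. \tag{5}
$$
Conversely, letting $t\to-\infty$ forces $f(z)\ge f(z_0)$. If $\sigma(z)>\sigma_0$, then $G(z,t)>0$ for large $t$, because $\zeta$ is unbounded.

Under (M) we have $f(z_0)<v^*<\max_\Omega f$, and every optimum has $\sigma=\sigma_0$. The optimum $z^*$ is therefore unique, by strict convexity of $\sigma^2$.

**Student-$t$.** With $\alpha$ degrees of freedom, $X$ has density $c\,(x^\top\Sigma^{-1}x)^{-(\alpha+d)/2}(1+O(1/|x|))$. So $P$ is regular with $\beta=1$, and $a(z)$ is a positive multiple of $\sigma(z)^\alpha-\sigma_0^\alpha$. Under (M) it is tail-binding by (5). It has a margin because
$$
G(z^*,t)=-\int_{f(z_0)}^{v^*}\Pr(\sigma_0\zeta>t+y)\,dy\le-c_0(1\vee t)^{-\alpha}.
$$
In regime 2, the proof of Theorem 2 gives $a(z_N)<0$ and $f(z_N)>f(z_0)$ with probability tending to one. By (5), $z_N$ is then exactly feasible, as Table 1 states.

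**Other values of $\beta$.** Let $\xi$ be an equal mixture of $\mathcal N(2m,\Sigma)$ and $R\,\Sigma^{1/2}U$, where $\Pr(R>t)=t^{-\alpha}$ for $t\ge1$. This law is regular for every $\beta$. The right side of (5) is feasible for each component, and $\{a\le0\}=\{\sigma\le\sigma_0\}$. So the law is tail-binding under (M), and Theorem 5 has instances for all $\alpha$ and $\beta$.

### 5.2 Two Assets

Take Student-$t$ returns with $\alpha=3$, $\Sigma=\operatorname{diag}(1,4)$, $m_1>m_2$ and $z_0=(\frac12,\frac12)$. The optimum holds only the first asset, which has a higher mean and a lower variance than the reference.

Suppose the first asset loses more than the second on the reference's worst observation. Then any increase in its weight violates the sampled constraint. SDLP therefore returns $z_0$, provided the sample means are correctly ordered.

The limiting probability of this event is $\nu(x\cdot z_0>1,\,x_1>x_2)/\nu(x\cdot z_0>1)$. In whitened coordinates, the directions of $x\cdot z_0$ and $x_1-x_2$ have cosine $-0.6$. The ratio is therefore
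$$
\frac34\int_{\arcsin0.6}^{\pi/2}\cos^3\varphi\,d\varphi=0.104 .
$$
So SDLP finds no improvement on more than a tenth of large samples, although the true constraint is slack.

## 6 Conclusion

With power tails, the bound on the dual functions is a statistical regularizer. Properly scaled, it gives the minimax rate, and without it the sampled problem has the wrong limit. Our results cover i.i.d. samples, linear portfolios, second-order dominance and the exact dual response. They do not cover the implementation of light-SD that averages over violated thresholds. We also do not know whether the logarithm in Theorem 6 can be removed.

# Appendix

## A Auxiliary Lemmas

Put $D(z,t)=G(z,t)/w(t)$ and $W(z)=\sup_tD(z,t)_+$. In this section and in B.1, $C$ depends only on $\alpha,\beta,B,\rho$. Later constants may depend on $P$, $z_0$ and $d$.

Assumption 1 gives $P(|X|>t)\le2Bt^{-\alpha}$ for $t\ge1$. Hence
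$$
\mathbb E\big[|X|^p\mathbf 1\{|X|>t\}\big]\le C_p\,t^{p-\alpha}\qquad(0\le p<\alpha,\ t\ge1). \tag{6}
$$
In particular, $f$ is $L$-Lipschitz for some $L=L(\alpha,B)\ge1$. We always have $|h_{z,t}(x)|\le2|x|$, and $|h_{z,t}(x)|\le|x|\mathbf 1\{|x|>t\}$ for $t\ge0$. Also
$$
h_{z,t}(x)=x\cdot(z-z_0)+(t-x\cdot z)_+-(t-x\cdot z_0)_+. \tag{7}
$$

**Lemma 1.** *Let Assumption 1 hold.*

(a) *$\mathbb E|h_{z,t}(X)|\le Cw(t)$, and $|D(z,t)-a(z)|\le Ct^{-\beta}$ for $t\ge1$. The function $D$ extends continuously to $\Omega\times[-\infty,\infty]$, with $D(z,\infty)=a(z)$ and $D(z,-\infty)=f(z_0)-f(z)$.*

(b) *Under Assumption 2, $\operatorname{dist}(z,\mathcal Z)\le2W(z)/\rho$.*

(c) *Let $P$ be regular and $\theta\in(0,1)$. There is $\rho_\theta>0$ such that $D((1-\theta)z+\theta z_0,t)\le-\rho_\theta$ for all $t$ and all $z\in\mathcal Z$ with $f(z)\ge f(z_0)+\theta$.*

(d) *Let $P$ be tail-binding. Then Assumption 2 holds for some $\rho$. The function $f$ has a unique maximizer $z^*$ on $\{a\le0\}$, which is the unique solution of (1). For some $\kappa>0$,*
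$$
f(z)-v^*\le\kappa\,a(z)\qquad\forall z\in\Omega. \tag{8}
$$

*Proof.* (a) The first bound follows from (6). For the second, write $\mathbb E(X\cdot z-t)_+=\int_t^\infty P(x\cdot z>y)\,dy$ and note that $\{x\cdot z>y\}\subset\{|x|>y\}$. Replacing $P$ by $\nu$ changes the integral by at most $Ct^{1-\alpha-\beta}$, and turns it into $t^{1-\alpha}\int(x\cdot z-1)_+d\nu$. Uniform convergence as $t\to-\infty$ follows from (7).

(b) By convexity, mixing $z$ with $\bar z$, with weight $W(z)/(W(z)+\rho)$ on $\bar z$, gives a point of $\mathcal Z$.

(c) Distinct $z,z'\in\Omega$ are linearly independent, so $\{x:x\cdot z>t>x\cdot z'\}$ is open and nonempty. Full support therefore makes $D(\cdot,t)$ strictly convex for $t\in(-\infty,\infty]$. Since $D(z_0,t)=0$ and $D(z,t)\le0$, the value at the mixture is negative. At $t=-\infty$ it is at most $-(1-\theta)\theta$. Continuity and compactness give $\rho_\theta$.

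(d) Assumption 2 follows from (c), applied to an optimum with $\theta$ small. Thus $a(\bar z)<0$, and convex duality gives (8) with $\kappa\ge0$. We have $\kappa>0$ because $v^*<\max_\Omega f$. By (8), every maximizer on $\{a\le0\}$ has $a=0$, so strict convexity of $a$ gives uniqueness. Finally, $\mathcal Z\subset\{a\le0\}$ by (a). ∎

Let $N'=N/\log 2d$, $I_0=(-\infty,1]$, and $I_j=[2^{j-1},2^j]$ for $j\ge1$. Put $Z_j=\sup_{z\in\Omega,\,t\in I_j}|\hat G-G|(z,t)$.

**Lemma 2.** *Under Assumption 1, $\mathbb E\sup_z|\hat f-f|^2\le C/N'$ and $\mathbb EZ_j^2\le C\,2^{j(2-\alpha)}/N'$. For $t\ge1$, $z'\in\Omega$ and $\varepsilon>0$,*
$$
\mathbb E\sup_{z\in\Omega,\ \|z-z'\|\le\varepsilon}|(P_N-P)(h_{z,t}-h_{z',t})|^2\le C\varepsilon^2t^{2-\alpha}/N'. \tag{9}
$$

*Proof.* We use symmetrization and two standard facts about independent signs $\epsilon_i$. First, $\mathbb E|\sum_i\epsilon_iy_i|^2\le C\log(2d)\sum_i|y_i|^2$ for $y_i\in\mathbb R^d$. This already gives the bound for $\hat f$. Second, for 1-Lipschitz maps $\phi_i$ with $\phi_i(0)=0$ and bounded $T\subset\mathbb R^N$,
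$$
\mathbb E\sup_{y\in T}\Big|\sum_i\epsilon_i\phi_i(y_i)\Big|^2\le4\,\mathbb E\sup_{y\in T}\Big|\sum_i\epsilon_iy_i\Big|^2
$$
(Ledoux and Talagrand, 1991, Theorem 4.12).

For $\ell\ge1$ and $t\in[\ell,2\ell]$, we have $(X\cdot z-t)_+=\big((X\cdot z-t)\mathbf 1\{|X|>\ell\}\big)_+$. The two facts and (6) give
$$
\mathbb E\sup_{z,\ t\in[\ell,2\ell]}|(P_N-P)(X\cdot z-t)_+|^2\le \frac{C\,\mathbb E[|X|^2\mathbf 1\{|X|>\ell\}]}{N'}\le \frac{C\ell^{2-\alpha}}{N'} .
$$
This bounds $Z_j$ for $j\ge1$.

For $t\in[-1,1]$, omit the indicator. For $t\le-1$, use (7) and apply the same argument to $(t-X\cdot z)_+$ on the blocks $[-2\ell,-\ell]$, $\ell=1,2,4,\dots$. The resulting $L_2$ bounds are summable because $\alpha>2$. This bounds $Z_0$.

For (9), take $\phi_i(y)=(X_i\cdot z'+y-t)_+-(X_i\cdot z'-t)_+$ and $y_i=X_i\cdot(z-z')\mathbf 1\{|X_i|>t\}$. ∎

Since $w\ge2^{j(1-\alpha)}$ on $I_j$, summing over blocks gives
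$$
\mathbb E\sup_{z,\ t\le\ell}\frac{|\hat G-G|(z,t)}{w(t)}\le C\sqrt{\ell^\alpha/N'}\qquad(\ell\ge1). \tag{10}
$$

## B Details of Proofs

### B.1 Proof for Theorem 1

Let $\delta=\sqrt{r^\alpha/N'}$. Fix $\theta\in(0,1]$, depending only on $\alpha,B,\rho$, with $2L\theta^{\alpha-1}/\rho\le1/4$. The error is bounded, so we may assume $\delta\le1$ and $\theta r\ge1$.

**Noise.** Define
$$
M=\sup_z|\hat f-f|+\lambda\sup_{z,t}\big(|\hat G-G|(z,t)-\rho\delta w(t)\big)_+,
$$
so that $|\hat G-G|\le\rho\delta w+M/\lambda$ everywhere. On blocks with $2^j\le r$, use $(Z_j-c)_+\le Z_j^2/c$ with $c=\rho\delta2^{j(1-\alpha)}$. On the other blocks, use $Z_j$ itself. Lemma 2 and $\lambda=r^{\alpha-1}$ give
$$
\mathbb EM\le\frac C{\sqrt{N'}}+C\lambda\sum_{2^j\le r}\frac{2^j}{N'\delta}+C\lambda\sum_{2^j>r}\frac{2^{j(1-\alpha/2)}}{\sqrt{N'}}\le C\delta .
$$

**Penalized value.** Let $z$ maximize $\Phi$, and put $z'=(1-\delta)z+\delta\bar z$. Then $G(z',t)\le V(z)-\rho\delta w(t)$, so $\hat V(z')\le V(z)+M/\lambda$. Comparing each solution with the deterministic point $z'$ yields
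$$
\hat\Phi(\hat z_\lambda)\ge\max\Phi-C\delta-2M,\qquad \mathbb E\hat\Phi(\tilde z_\lambda)\ge\max\Phi-C\delta. \tag{11}
$$
Note that $\max\Phi\ge v^*$.

**From value to error.** Fix any $z$, and put $Q=\lambda\hat V(z)$ and $S=\delta+M+r^{-\beta}$. For $t\le\theta r$ we have $w(t)\ge\theta^{1-\alpha}/\lambda$, so
$$
D(z,t)\le\rho\delta+\theta^{\alpha-1}(Q+M).
$$
For $t>\theta r$, Lemma 1(a) gives $D(z,t)\le D(z,\theta r)+Cr^{-\beta}$. Thus $W(z)\le\theta^{\alpha-1}Q+CS$.

By Lemma 1(b) and the choice of $\theta$, both $\operatorname{dist}(z,\mathcal Z)$ and $(f(z)-v^*)_+$ are at most $Q/4+CS$. Since $(v^*-f)_+=v^*-f+(f-v^*)_+$, we obtain, simultaneously for all $z$,
$$
\operatorname{err}(z)+Q/2\le v^*-\hat\Phi(z)+CS .
$$
Taking expectations and using (11) gives
$$
\mathbb E\big[\operatorname{err}(z)+\lambda\hat V(z)\big]\le C(\delta+r^{-\beta}),\qquad z\in\{\hat z_\lambda,\tilde z_\lambda\}. \tag{12}
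$$
∎

### B.2 Proof for Theorem 2

**Regime 1.** The upper bound follows from Theorem 1 and $f(z)-v^*\le L\operatorname{dist}(z,\mathcal Z)$.

For the lower bound, let $z^+$ maximize $f$ on $\Omega$, let $g=f(z^+)-v^*>0$, and let $C_0=\sup|D|\ge c_0$. For $K\ge1$ put
$$
\varepsilon=\frac{c_0(Kr)^{-\beta}}{2C_0}\le\frac12,\qquad z=(1-\varepsilon)z^*+\varepsilon z^+ .
$$
Convexity and the margin give $D(z,t)\le-\frac{c_0}2(1\vee t)^{-\beta}+C_0\varepsilon$. This is nonpositive for $t\le Kr$, so
$$
\lambda V(z)\le\lambda C_0\varepsilon\,w(Kr)=C_0\varepsilon K^{1-\alpha}.
$$
Fix $K$ with $C_0K^{1-\alpha}\le g/2$. Then $\max\Phi\ge v^*+g\varepsilon/2=v^*+cr^{-\beta}$. By (11), $f(z_N)\ge v^*+cr^{-\beta}-O_P(s)$, and $s=o(r^{-\beta})$.

**Regime 2.** Here $r\to\infty$. By (12), both $\operatorname{err}(z_N)$ and $\lambda\hat V(z_N)$ are $O_P(s)$. This gives the upper bound. It also gives $z_N\to z^*$ in probability, since $z^*$ is unique.

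For the lower bound we show that a penalty this small requires slack in the tail constraint. For $\tau>0$ let
$$
\Gamma_N(\tau)=\frac\lambda s(\hat G-G)(z^*,\tau r)=s\sum_{i=1}^N\big[h_{z^*,\tau}(X_i/r)-\mathbb Eh_{z^*,\tau}(X/r)\big].
$$
On $\{|x|>\tau\}$, the measures $r^\alpha\Pr(X/r\in\cdot)$ converge to $\nu$ in total variation. By (6), they have bounded $p$-th moments for a fixed $p\in(2,\alpha)$. Hence the covariances of $\Gamma_N$ converge to $\int h_{z^*,\tau}h_{z^*,\tau'}\,d\nu$, and the Lyapunov sum is $O(s^{p-2})\to0$. So the finite-dimensional laws of $\Gamma_N$ converge to those of a centered Gaussian process $\Gamma$ with this covariance.

By homogeneity, $\operatorname{Var}\Gamma(\tau)=c\,\tau^{2-\alpha}$. Here $c>0$, because $z^*\ne z_0$ and $\nu$ has full support. For $\tau<\tau'$, the covariance is at most $\int|x|^2\mathbf 1\{|x|>\tau'\}\,d\nu=C\tau'^{\,2-\alpha}$ in absolute value. The correlation is therefore $O((\tau/\tau')^{\alpha/2-1})$.

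Take $\tau_j=q^j$ for $j=1,\dots,k$, and let $q\to0$. The variances diverge and the correlations vanish, so $\Pr(\max_j\Gamma(\tau_j)>K+2)\to1-2^{-k}$ for every $K$.

Given $\varepsilon>0$, first choose $K$, and then $k$ and $q$, so that for large $N$ each of the events
$$
\lambda\hat V(z_N)\le Ks,\qquad \max_{j\le k}\Gamma_N(\tau_j)>K+2
$$
has probability at least $1-\varepsilon$. By Lemma 1(a), $r^{-\beta}=o(s)$, (9) and $z_N\to z^*$, we have for each $j\le k$
$$
\frac\lambda s\hat V(z_N)\ge\frac\lambda s\hat G(z_N,\tau_jr)=\tau_j^{1-\alpha}\frac{a(z_N)}s+\Gamma_N(\tau_j)+o_P(1).
$$
Thus $a(z_N)\le-\tau_k^{\alpha-1}s$ with probability at least $1-3\varepsilon$ for large $N$. On this event, (8) gives $v^*-f(z_N)\ge\kappa\tau_k^{\alpha-1}s$.

**Regime 3.** Let $\lambda'<\lambda$. Adding the two optimality inequalities gives $\hat V(\hat z_\lambda)\le\hat V(\hat z_{\lambda'})$, and this is trivial for $\lambda=\infty$. Optimality at $\lambda'$ then gives $\hat f(\hat z_\lambda)\le\hat f(\hat z_{\lambda'})$. In the same way, $f(\tilde z_\lambda)\le f(\tilde z_{\lambda'})$.

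Suppose the claim fails. Since $f$ is bounded, there are a subsequence and $\varepsilon_N\downarrow0$ along which $\Pr(v^*-f(z_N)\le\varepsilon_N)$ stays bounded away from zero. Choose $\lambda'$ so that its value of $s$ is $s'=\max(\sqrt{\varepsilon_N},1/\log N)$. Then $\lambda'<\lambda$ eventually, and $\lambda'$ lies in regime 2.

By monotonicity, the solution at $\lambda'$ has $v^*-f\le\varepsilon_N+O_P(N^{-1/2})=o_P(s')$ with probability bounded away from zero. This contradicts regime 2.

**Consistency.** Sufficiency is Theorem 1. If either condition on $\lambda$ fails, some subsequence has bounded $\lambda$ or has $\liminf s>0$. Regime 1 or regime 3 then gives inconsistency. ∎

### B.3 Proof for Theorem 3

**Coupling.** Let $b=N^{1/\alpha}$ and fix $\tau>0$. The points $X_i/b$ in $\{|x|>\tau\}$ form a binomial process. For large $N$, its mean measure differs from $\nu$ by at most $B\tau^{-\alpha-\beta}b^{-\beta}$ on every subset. By Poisson approximation of the binomial, it converges in total variation to the restriction of $\Pi$.

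So there are $\tau_N\to0$ with $\tau_Nb\to\infty$, and couplings under which the two processes agree on $\{|x|>\tau_N\}$ with probability tending to one. On that event,
$$
\hat G(z,b\tau)=(b/N)\,G_\Pi(z,\tau)\qquad\text{for all }z\text{ and all }\tau\ge\tau_N. \tag{13}
$$
At the remaining thresholds, (10) gives
$$
\sup_{z,\ t\le\tau_Nb}|\hat G-G|(z,t)/w(t)=O_P(\tau_N^{\alpha/2})=o_P(1). \tag{14}
$$

**Part 1.** Fix $\varepsilon>0$. By (13) and (14), with probability tending to one $\hat z_\infty$ lies in
$$
\{z: D(z,t)\le\varepsilon\ \ \forall t\le1/\varepsilon,\quad G_\Pi(z,\tau)\le0\ \ \forall\tau\ge\varepsilon\}.
$$
As $\varepsilon\downarrow0$, these compact sets decrease to the feasible set of (2). The maxima of $f$ over them therefore decrease to $v_\Pi$. Hence $f(\hat z_\infty)\le v_\Pi+o_P(1)$.

Conversely, fix $\theta\in(0,1)$ and let $z_\Pi$ solve (2). Suppose $v_\Pi\ge f(z_0)+\theta$. The point $(1-\theta)z_\Pi+\theta z_0$ satisfies $G_\Pi\le0$ by convexity, and $D\le-\rho_\theta$ by Lemma 1(c). It is feasible for SDLP whenever (13) holds and the supremum in (14) is at most $\rho_\theta$. If instead $v_\Pi<f(z_0)+\theta$, use $z_0$, which is always feasible.

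In both cases $f(\hat z_\infty)\ge v_\Pi-C\theta-o_P(1)$. This proves convergence in law. If $P$ is tail-binding, Theorem 2(3) and the portmanteau theorem give $v_\Pi<v^*$ almost surely.

**Part 2.** Let $e_1,\dots,e_d$ be the standard basis and $e_0=0$. Put
$$
x_k=e_k-e_{k-1}+3(d-k+1)\mathbf 1,\qquad k=1,\dots,d .
$$
The numbers $x_k\cdot z_0$ are at least $2$, and they decrease in steps of at least $1$.

Let $A_N$ be the event that each ball of radius $1/(4d^2)$ around $x_k$ contains exactly one rescaled observation $y_k$, and that all other rescaled observations have norm at most $1$. By the coupling and the full support of $\nu$, $\Pr(A_N)$ has a positive limit.

On $A_N$, the $k$ largest reference losses come from $y_1,\dots,y_k$. Take $t=b\,y_k\cdot z_0$. Since $\mathbf 1\cdot(z-z_0)=0$,
$$
N\hat G(z,t)\ge b\sum_{i\le k}y_i\cdot(z-z_0)\ge b\Big[(z-z_0)_k-\frac{\|z-z_0\|}{4d}\Big].
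$$
Some coordinate of $z-z_0$ is at least $\|z-z_0\|/(2d)$. So on $A_N$,
$$
\hat V(z)\ge N^{1/\alpha-1}\|z-z_0\|/(4d)\qquad\forall z\in\Omega .
$$
In particular, $\mathbb E\hat V(z)\ge cN^{1/\alpha-1}\|z-z_0\|$.

The function $f$ is $L$-Lipschitz, and $\hat f$ is $2L$-Lipschitz with probability tending to one. For $K$ large, the penalty therefore exceeds any gain from leaving $z_0$. This gives both conclusions. ∎

### B.4 Proof for Theorem 4

Each $h_{z,t}$ is 2-Lipschitz, and $P_N\to P$ almost surely in Wasserstein-1 distance because $\mathbb E|X|<\infty$. Hence $\hat G\to G$ and $\hat f\to f$ uniformly. It follows that $V(\hat z_\infty)\to0$, and so $\operatorname{dist}(\hat z_\infty,\mathcal Z)\to0$.

**Sufficiency.** It is enough to show that each $z=(1-\theta)z^*+\theta\bar z$, $0<\theta<1$, is feasible for SDLP with probability tending to one.

Let $\bar F_z$ and $\bar F_0$ be the survival functions of $X\cdot z$ and $X\cdot z_0$; both are continuous. Let $n_z(t)$ and $n_0(t)$ count the corresponding sampled losses that are at least $t$. Conditioning on $U_1$ shows that $\zeta=RU_1$ inherits (3). Since $\sigma(z)<\sigma_0$, we get $\bar F_z(t)/\bar F_0(t)\to0$.

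We use the linear bounds for empirical distribution functions (Shorack and Wellner, 1986, Chapter 10). For each $\varepsilon>0$ there is $K$ such that, for every $N$, with probability at least $1-\varepsilon$,
$$
n_z(t)\le KN\bar F_z(t)\ \ \forall t,\qquad N\bar F_0(t)\le Kn_0(t)\ \ \forall t\le t_{\max}:=\max_iX_i\cdot z_0 .
$$
Choose $t_0$ with $\bar F_z\le\bar F_0/(2K^2)$ on $[t_0,\infty)$. With probability tending to one, $t_{\max}\ge t_0$. On these events $n_z\le n_0/2$ on $[t_0,t_{\max}]$. Since $n_0(t_{\max})=1$, this forces $n_z(t_{\max})=0$. Therefore
$$
\hat G(z,t)=\frac1N\int_t^\infty(n_z-n_0)\le0\qquad\text{for all }t\ge t_0 .
$$
By Section 5.1, $G(z,\cdot)$ is negative and has a negative limit at $-\infty$. So $\sup_{t\le t_0}G(z,t)<0$, and uniform convergence handles $t\le t_0$.

**Necessity.** If (3) fails, there are $\gamma>1$, $c>0$ and $t_n\to\infty$ with $\Pr(R>\gamma t_n)\ge c\Pr(R>t_n)$. Take $N=\lceil1/\Pr(R>t_n)\rceil$. By symmetry, write $X_i=-m+R_i\Sigma^{1/2}U_i$, where the $U_i$ are now independent copies of $U$.

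The Euclidean unit vectors $y^*=\Sigma^{1/2}z^*/\sigma_0$ and $y_0=\Sigma^{1/2}z_0/\sigma_0$ are distinct. Choose $q,q'$ with $\max(1/\gamma,\,y^*\cdot y_0)<q<q'<1$. There are a spherical cap around $y^*$ and a neighborhood $O$ of $z^*$ such that
$$
y\cdot y_0<q,\qquad y\cdot\Sigma^{1/2}z>q'\sigma_0\qquad\text{for all }y\text{ in the cap and all }z\in O .
$$
Consider the event that exactly one $R_i$ exceeds $t_n$, that it exceeds $\gamma t_n$, and that $U_i$ lies in the cap. Its probability is at least $c\,e^{-1}\Pr(U\in\text{cap})-o(1)$.

On this event, every reference loss is at most $q\sigma_0R_i+|m|$. Every $z\in O$ has a loss of at least $q'\sigma_0R_i-|m|$. For large $n$, all of $O$ is therefore infeasible for SDLP. Consistency would force $\hat z_\infty\to z^*$ in probability, so it fails. ∎

### B.5 Proof for Theorem 5

Let $\ell=N^{1/(\alpha+2\beta)}$ and $\varepsilon=\ell^{-\beta}/2$. Let $J=\{x:x\cdot z^*>x\cdot z_0\}$, $J_\ell=J\cap\{|x|>\ell\}$, and $\pi=P(J_\ell)\le2B\ell^{-\alpha}$. Define
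$$
dP'=\frac{1+\varepsilon\mathbf 1_{J_\ell}}{1+\varepsilon\pi}\,dP,\qquad d\nu'=\frac{1+\varepsilon\mathbf 1_J}{1+\varepsilon\pi}\,d\nu .
$$

**Membership.** The measure $\nu'$ is homogeneous because $J$ is a cone, and $\nu'(|x|>1)\le2B$. For $A\subset\{|x|>t\}$ with $t\ge1$,
$$
(1+\varepsilon\pi)(P'-\nu')(A)=(P-\nu)(A)+\varepsilon(P-\nu)(A\cap J_\ell)-\varepsilon\nu\big(A\cap(J\setminus J_\ell)\big).
$$
The last term vanishes if $t\ge\ell$. Otherwise its size is at most $\varepsilon Bt^{-\alpha}\le\frac12Bt^{-\alpha-\beta}$. So Assumption 1 holds with $2B$.

By Lemma 1(a), $(1+\varepsilon\pi)G_{P'}(\bar z,t)\le(-\rho+C\varepsilon)w(t)$. So Assumption 2 holds with $\rho/2$ for large $N$.

**Separation.** Here $f$, $a$ and $v^*$ refer to $P$. The function $a_J(z)=\int_Jh_{z,1}\,d\nu$ is continuous, and $a_J(z^*)>0$ by full support. Let $z$ be feasible under $P'$. Its tail constraint reads $a(z)+\varepsilon a_J(z)\le0$. There are two cases.

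- If $a_J(z)>a_J(z^*)/2$, then (8) gives $f(z)\le v^*-c\varepsilon$.
- Otherwise $z$ lies in a fixed compact set that excludes $z^*$, and $a(z)\le C\varepsilon$. Since $z^*$ is the unique maximizer on $\{a\le0\}$, compactness gives $f(z)\le v^*-c$ for small $\varepsilon$.

Thus $f\le v^*-c\varepsilon$ on the feasible set of $P'$. As $f$ is Lipschitz, every $z\in\Omega$ satisfies $\operatorname{err}_P(z)+\operatorname{err}_{P'}(z)\ge c\varepsilon/L$.

**Testing.** We have $\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le\varepsilon^2\pi\le B/(2N)$. Any two laws satisfy $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q'\|Q)}$ (Tsybakov, 2009, Lemma 2.6). Applied to the $N$-fold products, this shows that the sum of the two risks is at least $c\varepsilon e^{-B/2}/(2L)$. ∎

### B.6 Proof for Theorem 6

**Optimality.** We show that a fixed optimum $z^*$ satisfies (4) with probability tending to one. Let $n(t)=\#\{i:|X_i|>t\}$ and $t_N=(N/\log N)^{1/\alpha}$. Since $\nu\ne0$, we have $P(|X|>t)\ge ct^{-\alpha}$ for $t\ge1$.

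Consider the $O(\log N)$ indices $j$ with $2^j\le2t_N$. By Chebyshev's inequality, $n(2^j)\ge\frac c2N2^{-j\alpha}$ for all of them, except with probability $C\sum_j2^{j\alpha}/N=O(1/\log N)$. In that case
$$
\Delta(t)\ge c'\,2^{j(1-\alpha/2)}\log N/\sqrt N\qquad\text{for }t\in I_j .
$$
By Lemma 2, $Z_j$ exceeds this level with probability $O(1/\log^2N)$. A union bound and $G(z^*,t)\le0$ give (4) for all $t\le t_N$.

For $t>t_N$, Cauchy–Schwarz gives
$$
\hat G(z^*,t)\le P_N\big[|X|\mathbf 1\{|X|>t\}\big]\le\Delta(t)\sqrt{n(t_N)}/\log N .
$$
Since $\mathbb En(t_N)\le2B\log N$, we have $n(t_N)\le\log^2N$ with probability tending to one. So $z^*$ is feasible, and $(v^*-f(\hat z_{\rm ad}))_+=O_P(N^{-1/2})$.

**Feasibility.** Let $\ell=(N/\log^2N)^{1/(\alpha+2\beta)}$. By (6), $\mathbb E\sup_{t\in I_j}\Delta(t)\le C2^{j(1-\alpha/2)}\log N/\sqrt N$. Summing over blocks and using (4) and (10) gives
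$$
\sup_{t\le\ell}D(\hat z_{\rm ad},t)_+=O_P\big(\ell^{\alpha/2}\log N/\sqrt N\big)=O_P(\ell^{-\beta}).
$$
Lemma 1(a) extends this bound to $t>\ell$. Lemma 1(b) then gives $\operatorname{dist}(\hat z_{\rm ad},\mathcal Z)=O_P(\ell^{-\beta})$. ∎
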